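# A short proof of strong convergence of the regularization proximal point algorithm for finitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Tuyen proved strong convergence of a regularization proximal point algorithm for finitely many nonexpansive mappings with a common fixed point. We give a short, self-contained proof of their theorem. Its point is that every ball centered at the expected limit is invariant under all sufficiently late steps of the algorithm, and these steps are contractions. The proof works in a reflexive, strictly convex and smooth Banach space with a weakly sequentially continuous normalized duality mapping. The proximal parameters must tend to infinity and the regularization weights must have a divergent sum, but the weights need not tend to zero.

## 1 Introduction

Throughout, $E$ is a real Banach space, and $\langle x,f\rangle$ is the value of $f\in E^*$ at $x\in E$. The arrows $\to$ and $\rightharpoonup$ indicate convergence in norm and in the weak topology.

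The fixed points of a nonexpansive mapping $T$ are the zeros of the accretive operator $A=I-T$, so they can be sought with the resolvents $J_r=(I+rA)^{-1}$. For a maximal monotone operator with a zero in a Hilbert space, Rockafellar [1] showed that the proximal point iteration $x_{n+1}=J_{r_n}x_n$ converges weakly if $\inf r_n>0$. Güler [2] showed that convergence in norm can fail. Lehdili and Moudafi [3] combined the method with Tikhonov regularization, and Xu [4] and Song and Yang [5] studied the variant
$$x_{n+1}=J_{r_n}\big(t_nu+(1-t_n)x_n\big).\tag{1.1}$$

Kim and Tuyen [6, Theorem 3.4] considered (1.1) for $A=\sum_{i=1}^N(I-T_i)$, where the nonexpansive mappings $T_i:E\to E$ have a nonempty set $S$ of common fixed points. They assumed that $E$ is uniformly convex and uniformly smooth with a weakly sequentially continuous normalized duality mapping, and that $t_n\in(0,1)$, $t_n\to0$, $\sum t_n=\infty$ and $r_n\to\infty$. Their conclusion is that $x_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. Their proof uses Reich's convergence theorem [7], two inequalities for the moduli of convexity and smoothness [8], the demiclosedness principle, and a lemma on recursive inequalities [9].

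Another route is available. The points $t_nu+(1-t_n)x_n$ follow a Halpern-type proximal algorithm, so one can combine a lemma of Bruck [10] with the theorems of Kamimura and Takahashi [11], Xu [9], or Aoyama and Toyoda [12]. This reduction appears, in CAT(0) spaces, in [13, Corollary 3.5]. The proofs known to us along either route share one plan. They bound the iterates, show that their residuals vanish, derive an upper limit inequality by demiclosedness or by a double limit, and finish with the lemma on recursive inequalities.

Here we study a single step of (1.1) instead. We show that it maps any given ball around $Q_Su$ into itself once $r_n$ is large, *whatever the value of $t_n$*. The algorithm restarted at $Q_Su$ therefore stays in the ball, and the contraction property draws $x_n$ toward the restarted sequence. No preliminary estimate of $\{x_n\}$, demiclosedness principle, modulus inequality or lemma on recursive inequalities is needed. Nor do we quote a convergence theorem for resolvents: the existence of $Q_S$ is obtained within the proof. The argument dispenses with $t_n\to0$ and weakens the two uniformity assumptions to reflexivity, strict convexity and smoothness. It retains the weak continuity assumption of [6] and the condition $r_n\to\infty$, so it does not recover the theorem of [12], which needs neither.

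Several ingredients are borrowed. Lemma 3.2 adapts the weak compactness argument of Browder [14] and Reich [15]. We apply it to weak limits of approximate zeros, passing to the limit as in Minty's method [16], and this is what makes demiclosedness unnecessary. Related comparisons with approximate fixed points occur in [12, 17]. The cancellation of the weight at a step where the distance increases is familiar from Maingé's technique [18]; see [12] and the proof of [13, Theorem 3.4]. There it is applied along a selected subsequence of the iterates, whereas in Lemma 3.3 it produces the invariant ball.

## 2 Preliminaries

**Definition 2.1.** The space $E$ is *strictly convex* if each point of the unit sphere is an extreme point of the closed unit ball. It is *smooth* if for each $x\in E$ exactly one $j(x)\in E^*$ satisfies
$$\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2.$$
In that case $j$ is the *normalized duality mapping*, and $j(-x)=-j(x)$.

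Uniformly convex spaces are reflexive and strictly convex, and uniformly smooth spaces are smooth. We use reflexivity only to extract weakly convergent subsequences from bounded sequences.

**Definition 2.2.** The mapping $j$ is *weakly sequentially continuous* if $x_k\rightharpoonup x$ implies $\langle y,j(x_k)\rangle\to\langle y,j(x)\rangle$ for every $y\in E$.

Since weakly convergent sequences are bounded, such a mapping satisfies
$$y_k\to y,\quad x_k\rightharpoonup x\quad\Longrightarrow\quad\langle y_k,j(x_k)\rangle\to\langle y,j(x)\rangle.\tag{2.1}$$

**Definition 2.3.** A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. A mapping $Q:E\to G\subseteq E$ is a *retraction* if it fixes each point of $G$. It is *sunny* if $Q(Qu+s(u-Qu))=Qu$ for all $u\in E$ and $s\ge0$.

The following classical characterization (see [19]) identifies the limit of the algorithm. We include its proof for completeness.

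**Proposition 2.4.** *Let $E$ be smooth with $j$ weakly sequentially continuous, and let $G\subseteq E$. A mapping $Q:E\to G$ is a sunny nonexpansive retraction if and only if, for every $u\in E$, the point $q=Qu$ satisfies*
$$\langle u-q,j(p-q)\rangle\le0\qquad\text{for all }p\in G.\tag{2.2}$$
*For each $u$, at most one $q\in G$ satisfies (2.2).*

*Proof.* If $q,q'\in G$ satisfy (2.2) for $u,u'$, test each against the other and add. This gives $\|q-q'\|^2\le\langle u-u',j(q-q')\rangle$, which proves uniqueness and nonexpansiveness. For $u\in G$, the choice $p=u$ gives $q=u$. Also, (2.2) persists when $u$ is replaced by $u_s=q+s(u-q)$ with $s\ge0$. This proves sufficiency.

Conversely, let $Q$ be a sunny nonexpansive retraction, $q=Qu$, $p\in G$ and $s>0$. Then $\|p-q\|=\|Qp-Qu_s\|\le\|p-u_s\|$, so
$$s\langle u-q,j(p-u_s)\rangle=\langle p-q,j(p-u_s)\rangle-\|p-u_s\|^2\le0.$$
Divide by $s$ and let $s\to0$. ∎

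## 3 Main results

In the three lemmas below, $E$ is reflexive, strictly convex and smooth, and $j$ is weakly sequentially continuous. The mappings $T_1,\dots,T_N:E\to E$ are nonexpansive, and
$$S=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset,\qquad A=\sum_{i=1}^N(I-T_i).$$
The operator $A$ is continuous. It is also accretive, that is,
$$\langle Ax-Ay,j(x-y)\rangle\ge0\qquad(x,y\in E),\tag{3.1}$$
because $\langle T_ix-T_iy,j(x-y)\rangle\le\|x-y\|^2$ for each $i$. The first lemma records two standard facts; part (a) goes back to [10].

**Lemma 3.1.** (a) *The set of zeros of $A$ is $S$.*

(b) *For $r>0$ and $v\in E$, the equation $y+rAy=v$ has a unique solution $y=J_rv$, and*
$$\|J_rv-J_rv'\|^2\le\langle v-v',j(J_rv-J_rv')\rangle\qquad(v,v'\in E).\tag{3.2}$$
*In particular, $J_r$ is nonexpansive and fixes each point of $S$.*

*Proof.* (a) Clearly $A$ vanishes on $S$. Let $Ax=0$ and $p\in S$. Then $x$ is the average of the points $T_ix$, which lie in the closed ball of radius $\|x-p\|$ about $p$. By strict convexity they all equal $x$.

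(b) The equation says that $y$ is fixed by the contraction $y\mapsto(v+r\sum_iT_iy)/(1+rN)$, so it has a unique solution. Subtracting the equations for $v$ and $v'$ and using (3.1) gives (3.2). ∎

Let $W$ be the set of weak limits of approximate zeros of $A$:
$$W=\{w\in E:\ y_k\rightharpoonup w\text{ and }Ay_k\to0\text{ for some sequence }\{y_k\}\}.$$
Constant sequences show that $S\subseteq W$. We shall not need the reverse inclusion.

**Lemma 3.2.** *For each $u\in E$ there is a point $q\in S$ such that*
$$\langle u-q,j(w-q)\rangle\le0\qquad\text{for all }w\in W.\tag{3.3}$$
*Consequently, there is a unique sunny nonexpansive retraction $Q_S$ from $E$ onto $S$, and $q=Q_Su$.*

*Proof.* Put $z_m=J_mu$ for $m=1,2,\dots$, so that $Az_m=(u-z_m)/m$. Given $w\in W$, choose $y_k\rightharpoonup w$ with $Ay_k\to0$. Apply (3.1) to $z_m$ and $y_k$, and let $k\to\infty$. By (2.1),
$$\langle u-z_m,j(z_m-w)\rangle\ge0,\tag{3.4}$$
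or equivalently,
$$\|z_m-w\|^2\le\langle u-w,j(z_m-w)\rangle.\tag{3.5}$$
As $W\ne\emptyset$, (3.5) shows that $\{z_m\}$ is bounded. Hence $Az_m\to0$, and a subsequence of $\{z_m\}$ converges weakly to some $q\in W$. By (3.5) with $w=q$, this subsequence converges in norm. Thus $Aq=0$, so $q\in S$. Passing to the limit in (3.4) along the subsequence gives (3.3). The last assertion follows from $S\subseteq W$ and Proposition 2.4. ∎

The next lemma is the key step.

**Lemma 3.3.** *Let $u\in E$, and let $B$ be the closed ball of radius $\varepsilon>0$ about $q=Q_Su$. There is $R>0$ such that*
$$J_r\big(tu+(1-t)v\big)\in B\qquad\text{for all }v\in B,\quad t\in(0,1],\quad r\ge R.$$

*Proof.* Otherwise there are $v_k\in B$, $\tau_k\in(0,1]$ and $\rho_k\to\infty$ such that
$$y_k=J_{\rho_k}\big(\tau_ku+(1-\tau_k)v_k\big)\notin B.$$
Since $J_{\rho_k}q=q$ and $\|v_k-q\|<\|y_k-q\|$, inequality (3.2) gives
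$$\|y_k-q\|^2\le\tau_k\langle u-q,j(y_k-q)\rangle+(1-\tau_k)\|y_k-q\|^2.$$
The weight $\tau_k$ cancels, leaving
$$\varepsilon^2<\|y_k-q\|^2\le\langle u-q,j(y_k-q)\rangle.\tag{3.6}$$
So $\{y_k\}$ is bounded, and $Ay_k=(\tau_ku+(1-\tau_k)v_k-y_k)/\rho_k\to0$. A subsequence of $\{y_k\}$ therefore converges weakly to some $w\in W$. Then (3.6) yields $\langle u-q,j(w-q)\rangle\ge\varepsilon^2$, contrary to (3.3). ∎

We can now prove the convergence theorem. By the remark after Definition 2.1, it contains [6, Theorem 3.4].

**Theorem 3.4.** *Let $E$ be a reflexive, strictly convex and smooth Banach space whose normalized duality mapping is weakly sequentially continuous. Let $T_1,\dots,T_N:E\to E$ be nonexpansive with $S=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Assume that $\{t_n\}\subset(0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy*

(i) $\sum_{n=0}^\infty t_n=\infty$;

(ii) $r_n\to\infty$.

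*Then, for all $u,x_0\in E$, the equations*
$$r_n\sum_{i=1}^N(I-T_i)x_{n+1}+x_{n+1}=t_nu+(1-t_n)x_n,\qquad n\ge0,\tag{3.7}$$
*determine a unique sequence $\{x_n\}$, and $x_n\to Q_Su$, where $Q_S$ is the unique sunny nonexpansive retraction from $E$ onto $S$.*

*Proof.* By Lemma 3.1, (3.7) means that $x_{n+1}=F_nx_n$, where $F_nv=J_{r_n}(t_nu+(1-t_n)v)$ is Lipschitz with constant $1-t_n$.

Let $q=Q_Su$ and $\varepsilon>0$. By Lemma 3.3 and (ii), there is $m$ such that every $F_n$ with $n\ge m$ maps the closed ball of radius $\varepsilon$ about $q$ into itself. Restart the algorithm by setting $v_m=q$ and $v_{n+1}=F_nv_n$ for $n\ge m$. All $v_n$ lie in that ball, so for $n>m$,
$$\|x_n-q\|\le\|x_n-v_n\|+\varepsilon\le\|x_m-q\|\prod_{k=m}^{n-1}(1-t_k)+\varepsilon.$$
The product tends to zero by (i). Since $\varepsilon$ was arbitrary, $x_n\to q$. ∎

Finally, the reductions used in [6, Theorems 3.6 and 3.9] extend the result to mappings defined on subsets of $E$.

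**Corollary 3.5.** *Let $E$, $\{t_n\}$ and $\{r_n\}$ be as in Theorem 3.4. For $i=1,\dots,N$, let $P_i$ be a nonexpansive retraction from $E$ onto a closed convex set $C_i$, and let $T_i:C_i\to E$ be nonexpansive. Suppose that $S=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, and that for each $i$ either*

(a) *$T_i(C_i)\subseteq C_i$ and $U_i=T_iP_i$, or*

(b) *$P_i$ is sunny and $U_i=P_iT_iP_i$.*

*Then the sequence defined by (3.7) with $U_i$ in place of $T_i$ converges strongly to $Q_Su$.*

*Proof.* Each $U_i:E\to C_i$ is nonexpansive, so by Theorem 3.4 it suffices to show that $\operatorname{Fix}(U_i)=\operatorname{Fix}(T_i)$. This is immediate in case (a), as is the inclusion $\supseteq$ in case (b).

In case (b), let $x=U_ix$ and $p\in S$. Then $x\in C_i$ and $x=P_iT_ix$, so Proposition 2.4 gives $\langle T_ix-x,j(x-p)\rangle\ge0$. The midpoint $y$ of $x$ and $T_ix$ therefore satisfies $\langle y-p,j(x-p)\rangle\ge\|x-p\|^2$, whence $\|y-p\|\ge\|x-p\|$. Both $x$ and $T_ix$ lie in the closed ball of radius $\|x-p\|$ about $p$, so strict convexity forces $T_ix=x$. ∎
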